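\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}

\begin{document}
\Large
\begin{center}{\bf Near-Optimal Allocations of Equal Atoms and Applications to Networks}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\normalsize

\begin{abstract}
For each fixed $q\geq1$, a finitely supported probability measure on any metric space can be approximated by a prescribed number of equal atoms, within an absolute constant factor of the least possible $W_q$ error, in randomized polynomial time. We obtain constant-factor approximations for $k$-median and $k$-means with clusters of exactly equal size, and for minimal networks modulo $p$, with a factor independent of $p$. For $q>1$, the cost of an optimal branched network between atomic measures is comparable, with constants depending on $q$, to a weighted sum of allocation errors.
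\end{abstract}

\section{Introduction}
Optimal mass transportation measures how well a finite set of points represents a distribution of mass. If the points carry free weights, every particle goes to the nearest point. If they must all carry the same weight, as in sampling and in balanced clustering, the problem is no longer local. See [MSS] for its analytic side and [BFG] for its algorithmic side.

Throughout, $V$ is a set of $N$ points in a metric space $(X,d)$, for example a Euclidean space of any dimension, and $W_q$ is the Wasserstein distance. For a probability measure $\lambda$ on $V$ we consider
\be\label{alloc}
D^{(n)}_q(\lambda):=\inf_{z_1,\ldots,z_n\in X}W_q\Big(\lambda,\ \frac1n\sum_1^n\delta_{z_i}\Big),
\ee
where the points $z_i$ may repeat. We shall relate this problem to the following network problems.

\begin{definition}\label{def}
An {\em edge} $e$ is an oriented pair of points, and $|e|$ is their distance. A {\em flow} $f$ assigns real numbers $f_e$ to finitely many edges. Its boundary $\partial f$ is the atomic measure of outflow minus inflow, and its cost is $\|f\|:=\sum|e||f_e|$. Let $\lambda$ be a signed measure on $V$.
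\begin{enumerate}
\item If $\lambda(V)=0$, then $\|\lambda\|:=\min\{\|f\|;\ \partial f=\lambda\}=W_1(\lambda^+,\lambda^-)$.
\item If $\lambda(V)=0$ and $q>1$, the network cost of Xia {\rm [X]} is
$$\widehat W^{(q)}(\lambda):=\inf\Big\{\sum|e||f_e|^{1/q};\ f\text{ a flow in }X,\ \partial f=\lambda\Big\}.$$
We write $\widehat W^{(q)}_V$ if only edges between points of $V$ are allowed.
\item If $t>0$ and $\lambda(V)\in t\Z$, then
\begin{align*}
\rho_t(\lambda)&:=\min\{\|\lambda-z\|;\ z\in(t\Z)^V,\ z(V)=\lambda(V)\}\\
&\phantom{:}=\min\{\|f\|;\ f\text{ a flow on }V,\ \partial f\equiv\lambda\bmod t\}.
\end{align*}
\end{enumerate}
\end{definition}

Thus $\rho_t$ is both the distance to the nearest allocation of atoms of weight $\pm t$ and the cost of a minimal network modulo $t$.

Two cases have a history of their own. The first is that of an integer measure $\lambda$ and an integer $t=p$. For $p=2$ this is the $T$-join problem, which is solved exactly by matching [EJ]. For larger $p$, the method of [GW] approximates $\rho_p$ within a factor $p$, and tree embeddings [FRT] approximate it within $O(\log N)$.

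The second is (\ref{alloc}) for the uniform measure on $ks$ points, with $n=k$. This is clustering into $k$ groups of exactly $s$ points, with the $k$-median objective if $q=1$ and the $k$-means objective if $q=2$. It is the case of capacitated clustering in which the total capacity equals the demand. For $q=1$ a factor $O(\log k)$ is available [ABM]. Constant factors are known if one may exceed the capacities [BRU] or the number of centers [L]. For $q=1,2$ they are also known if the running time may be exponential in $k$ [ABM, CL]. The limit case $q=\infty$ has a constant factor in polynomial time [KS]. We know of no earlier result of this kind for finite $q$.

Our starting point is a theorem of Wolansky [W], which obtains networks from point allocations.
\begin{theorem}[{[W]}]\label{wol}
Let $\lambda^\pm$ be finitely supported positive measures of equal mass in a Euclidean space, and let $q>1$. Then
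$$\lim_{n\to\infty}n^{1-1/q}\inf_\mu W_q(\mu+\lambda^+,\mu+\lambda^-)=\widehat W^{(q)}(\lambda^+-\lambda^-),$$
where $\mu$ ranges over the positive measures with at most $n$ atoms.
\end{theorem}
The mechanism is that the atoms of $\mu$ act as relays. Each passes on its own mass and is refilled by its neighbor, so $W_q^q$ becomes a linear flow cost for the edge lengths $|e|^q$. The same mechanism governs (\ref{alloc}). A surplus near one atom is relayed through the others, and only its value modulo $1/n$ matters. In the present paper we solve this network problem up to an absolute constant, and deduce the same for (\ref{alloc}).

\section{Main results}
In the algorithmic statements the masses, $t$ and the distances on $V$ are rational numbers. These numbers and $n$ are given in binary.

\begin{theorem}\label{th1}
There is an absolute constant $C_0$ with the following property. For every fixed $q\in[1,\infty)$ there is a randomized polynomial-time algorithm which, given $n$ and a probability measure $\lambda$ on $V$, returns a measure $z=\frac1n\sum_1^n\delta_{z_i}$ on $V$ with
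$$\E\,W_q(\lambda,z)\leq C_0\,D^{(n)}_q(\lambda).$$
\end{theorem}

\begin{corollary}\label{cor}
Fix $q\in[1,\infty)$. Given $ks$ points of a metric space, one can divide them in randomized polynomial time into $k$ clusters of exactly $s$ points, and choose a center in each cluster, so that the following holds with probability at least $1/2$. The sum of the $q$-th powers of the distances to the centers is at most $(4C_0)^q$ times its infimum over all such divisions and all centers in $X$.
\end{corollary}

The main work is in the next theorem.

\begin{theorem}\label{th2}
There are an absolute constant $C_1$ and a randomized polynomial-time algorithm which, given $t>0$ and a signed measure $\lambda$ on $V$ with $\lambda(V)\in t\Z$, returns a flow $f$ on $V$ with
$$\partial f\equiv\lambda\bmod t,\qquad \E\|f\|\leq C_1\,\rho_t(\lambda).$$
In particular, minimal networks modulo $p$ are approximated within a factor independent of $p$, in time polynomial in $\log p$ and the size of the other data.
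\end{theorem}

In the opposite direction, the allocation errors determine the network cost up to a constant. This is a non-asymptotic companion of Theorem~\ref{wol}.

\begin{theorem}\label{th3}
For every $q\in(1,\infty)$ and every signed measure $\lambda$ on $V$ of total mass zero,
$$\widehat W^{(q)}(\lambda)\leq\widehat W^{(q)}_V(\lambda)\leq3\sum_{j\in\Z}2^{-j(1-1/q)}\rho_{2^j}(\lambda)\leq\frac{12q^2}{q-1}\,\widehat W^{(q)}(\lambda).$$
\end{theorem}

\begin{remark}\rm
The constant $C_0$ cannot be arbitrarily close to $1$ unless ${\rm NP}\subset{\rm BPP}$. Take the incidence graph of an instance of three-dimensional matching, truncate its metric at $3$, and cluster the elements in threes with $q=1$. A cluster costs $3$ if it is one of the given triples, and at least $4$ otherwise. It is NP-hard to distinguish instances with a perfect matching from those in which every matching misses a fixed fraction of the elements [P].
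\end{remark}

\begin{remark}\rm
Our constants and the degree of the running time are very large, and no practical efficiency is claimed. We also make no claim about capacitated clustering with spare capacity.
\end{remark}

\begin{remark}\rm
With $\alpha=1/q$, the cost $\widehat W^{(q)}$ is the $\alpha$-th power of the norm of the Lipschitz-free $\alpha$-space over $(X,d^q)$. So Theorem~\ref{th3} shows that an inclusion of $\alpha$-metric spaces induces an isomorphic embedding of their free spaces. This question was raised in [AACD] and settled for metric spaces in [CR]. We believe that the general case has since been announced by Albiac and Ansorena, and claim only the short proof.
\end{remark}

Theorem~\ref{th2} is proved by repeatedly halving the error, in two steps. First the measure is rounded to multiples of $t/p$, for a large constant $p$ (Lemma~\ref{fine}). Then the resulting problem modulo $p$ is solved within a factor $O(\log p)$ (Lemma~\ref{modp}). The first step gains a power of $p$, which pays for the logarithm lost in the second.

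Several ideas are borrowed. We use the prize-collecting clustering of [BHM], the random partitions of [CKR], portals as in [A], and the selection of balls of [MP]. The removal of crowded balls is in the spirit of [BGK], and the cutting of cycles into loops resembles the surgery of curves in [HS].

\section{Auxiliary results}
The letter $C$ denotes absolute constants, and balls $B(x,r)$ are closed. An integer measure of total mass zero has an integer optimal flow supported on a forest. Cancelling cycles and then reducing modulo $t$ turns any flow into a flow on a forest with $|f_e|\leq t/2$. This neither increases the cost nor changes the boundary modulo $t$.

For a set $F$ of edges, let $|F|$ be its total length. Let $d_F$ be the shortest-path distance when the edges of $F$ are given length zero, and let $\|\lambda\|_F$ be the corresponding transport cost. By Kantorovich duality, $\|\lambda\|_F$ is the maximum of $\int\phi\,d\lambda$ over the $1$-Lipschitz functions $\phi$ which are constant on each component of $F$.

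We first show that points outside $V$ are of little help.

\begin{lemma}\label{steiner}
Let $\lambda$ be a signed measure on $V$, and let $f$ be a flow in $X$ with $\partial f\equiv\lambda\bmod t$. Then $\rho_t(\lambda)\leq2\sum|e|\min(|f_e|,t)$.
\end{lemma}
\begin{proof}
Take $t=1$. Adding an integer flow to $f$, we obtain $f'$ with $\partial f'=0$ off $V$. The polytope
$$\{g;\ \lfloor f'_e\rfloor\leq g_e\leq\lceil f'_e\rceil,\ \partial g=0\text{ off }V\}$$
contains $f'$, and its vertices are integer by total unimodularity. So $f'=\E g$ for a random integer $g$ in it. If $\theta_e$ is the fractional part of $f_e$, then
$$\E|f'_e-g_e|=2\theta_e(1-\theta_e)\leq2\min(|f_e|,1).$$
The measure $\partial(f'-g)$ is supported in $V$ and congruent to $\lambda$. Its $W_1$ norm is the same in $V$ as in $X$, so $\rho_1(\lambda)\leq\E\|f'-g\|$.
\end{proof}

\begin{lemma}[{[BHM]}]\label{pc}
Given a graph with nonnegative edge lengths and vertex weights $\pi(v)\geq0$, one can find in polynomial time a forest $F$ with $|F|\leq2\sum\pi(v)$ and the following property. For every subgraph $K$ there is a set $Z$ of vertices with $\sum_Z\pi(v)\leq|K|$, such that any two vertices outside $Z$ which are connected by $K$ are connected by $F$.
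\end{lemma}
This is the content of Lemmas 7 and 8 in the arXiv version of [BHM]. In the notation used there, $Z$ consists of those $v$ for which $K$ crosses every set $S$ with $y_{S,v}>0$.

Our next object is to round a measure to a finer lattice, without knowing the nearest integer measure.

\begin{lemma}\label{fine}
Let $\lambda(V)=0$ and $\eps=1/b$ for an integer $b\geq2$. One can find in polynomial time $\mu\in(\eps^4\Z)^V$, of total mass zero, with
$$\|\lambda-\mu\|\leq C\big(\rho_1(\lambda)+\eps\|\lambda\|\big).$$
\end{lemma}
\begin{proof}
Put $W=\|\lambda\|$ and $\rho=\rho_1(\lambda)\leq W$, and assume $W>0$. It suffices to find $F$ with
\be\label{goal}
|F|\leq2\eps^{-3}W,\qquad\|\lambda\|_F\leq C(\rho+\eps W).
\ee
Indeed, take a flow with boundary $\lambda$ whose cost outside $F$ is $\|\lambda\|_F$. Reduce its values on $F$ modulo $\eps^4$ to get a flow $f'$, and put $\mu=\lambda-\partial f'$.

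Let $f$ be an optimal flow for $\lambda$. For the analysis only, let $z$ attain $\rho$, let $h$ be an optimal flow for $z-\lambda$, and let $g$ be an integer optimal flow for $-z$. Orient the edges of each flow so that its values are positive. Then
$$\partial(f+g+h)=0,\qquad\|h\|=\rho,\qquad\|g\|\leq2W.$$
Form a metric graph on $V$ with a segment of length $d(u,v)$ for each pair $u,v$, and a further, separate segment for each edge of $f$, of $g$ and of $h$. We speak of $f$-points, $g$-points and $h$-points. Since $g$ is integer, the union $G$ of the $g$-segments has length at most $2W$.

\medskip\noindent{\it Step 1: construction of $F$.}
Let $r_0$ be $\eps/2$ times the least distance in $V$. Let $\sigma$ be the measure with density $f_e$ on the $f$-segments, with the points within $r_0$ of $V$ left out. The mass left out is at most $\eps W$.

Go through the radii $r=r_0,2r_0,4r_0,\ldots$ up to $W/\eps$, and for each radius through all $v\in V$. Select $B(v,r)$ if its part outside the balls already selected has $\sigma$-measure at least $\eps r$. This uses only $f$ and $d$. The selected balls $B(c_j,r_j)$, $j=1,2,\ldots$, satisfy $\sum r_j\leq W/\eps$ and
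\be\label{light}
\sigma\Big(B(v,r)\setminus\bigcup_{r_j\leq r}B(c_j,r_j)\Big)\leq\eps r\qquad\text{for all }v\in V,\ r\in r_02^{\Z}.
\ee
For $r<r_0$ and for $r>W/\eps$ this inequality is trivial. Let $F$ be the forest of Lemma~\ref{pc} for the complete graph on $V$ and the weights $\pi(v)=\eps^{-2}\sum_{c_j=v}r_j$. The first inequality in (\ref{goal}) follows.

Let $\phi$ be $1$-Lipschitz and constant on the components of $F$. Extend it linearly to the segments. Since $\int\phi\,d\lambda\leq\rho+|\int\phi\,dz|$, it remains to prove
\be\label{goal2}
\Big|\int\phi\,dz\Big|\leq C(\rho+\eps W).
\ee
For a point $y$ of the metric graph put
$$R(y):=\min\{r_j;\ d(y,c_j)\leq2r_j\},$$
with $\min\emptyset=\infty$, and let $j(y)$ be the first index attaining the minimum.

\medskip\noindent{\it Step 2: an exceptional set.}
Call an $f$-point $y$ {\em exceptional} if there are $s_y>0$ and a Borel set $G_y\subset G\cap B(y,s_y)$, of length at least $s_y/4$, such that $R\geq8s_y$ on $\{y\}\cup G_y$. We claim that the exceptional points lie in a set of $\sigma$-measure at most $48\eps W$.

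The numbers $s_y$ are at most $8W$. Going through their dyadic ranges in decreasing order, choose a maximal family of exceptional points whose sets $G_y$ are disjoint. For this family $\sum s_y\leq8W$. For any exceptional $y'$ there are a chosen $y$ with $s_{y'}\leq2s_y$ and a point $w\in G_y\cap G_{y'}$.

For each chosen $y$ let $v_y$ be a nearest point of $V$. A path from $y$ to $G$ passes through $V$, so $d(y,v_y)\leq s_y$. Hence $d(y',v_y)\leq4s_y$. Take $r\in r_02^{\Z}$ with $4s_y\leq r<8s_y$. If $y'\in B(c_j,r_j)$, then $r_j\geq R(y')\geq s_{y'}$, so $d(w,c_j)\leq2r_j$. This gives $r_j\geq R(w)\geq8s_y>r$. Thus $y'$ lies in the set in (\ref{light}) for $v_y$ and $r$, whose measure is at most $8\eps s_y$. Summing over the chosen points gives the bound $64\eps W$. This constant replaces the $48$ announced above; only the order $\eps W$ is used below.

\medskip\noindent{\it Step 3: cutting into loops.}
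Write $f+g+h$ as a positive combination $\sum w_PP$ of simple directed cycles of the metric graph. Then $\sum w_P|P|\leq4W$. Divide each $P$ into steps of length at most $r_0$, each inside one segment, and regard $P$ as a path with equal endpoints.

Among the subpaths $A$ made of whole steps whose endpoints are at distance at most $\eps|A|$, choose one with the fewest steps. It has at least two steps, since each step is a geodesic. Replace it by a geodesic between its endpoints. We call this geodesic a {\em chord}, count it as one step, and omit it if its length is zero. Close $A$ to a loop with the reversed chord. Repeat until nothing is left of $P$.

Each original step occurs in exactly one loop. Each operation shortens the path by at least $|A|/2$, so $\sum|A|\leq2|P|$. The chords in all the loops therefore have total length at most $4\eps|P|$.

Fix one of the arcs $A$, parametrized by $[0,\ell]$. By minimality, the endpoints of each proper subpath made of whole steps are at distance more than $\eps$ times its length. Consider two interior points of $A$ which lie in $B(c_j,2r_j)$ and not on chords. Either their parameters differ by at most $2r_0$, or moving each by at most $r_0$ towards the other brings them to the ends of such a subpath. So their parameters differ by at most $6r_j/\eps+2r_0$. Hence all these points have parameters in one interval $I_j$ of length $8r_j/\eps$.

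\medskip\noindent{\it Step 4: normalizing $\phi$ on a loop.}
Let $Y$ be the set of interior points $y$ of $A$, not on chords, with $R(y)\leq\ell$. Put $\Phi(y)=\phi(c_{j(y)})$ on $Y$. We claim that
\be\label{two}
Y=Y_1\cup Y_2,\quad\Phi(Y_1)\cap\Phi(Y_2)=\emptyset\quad\Longrightarrow\quad\min(|Y_1|,|Y_2|)\leq600\eps\ell.
\ee
By Vitali's lemma there is a set $J_i\subset j(Y_i)$ of indices whose intervals $I_j$ are disjoint and satisfy $|Y_i|\leq24\eps^{-1}\sum_{J_i}r_j$. These intervals lie in $[-8\ell/\eps,\ell+8\ell/\eps]$, so $\sum_{J_i}r_j\leq3\ell$.

Walk along $A$, with a detour of length at most $4r_j$ to each center $c_j$, $j\in J_1\cup J_2$. This gives a connected graph on these centers of length at most $25\ell$. By Lemma~\ref{pc}, the centers outside a set $Z$ of weight at most $25\ell$ lie in one component of $F$, where $\phi$ is constant. So for $i=1$ or $i=2$ all the centers indexed by $J_i$ lie in $Z$. Then $\sum_{J_i}r_j\leq25\eps^2\ell$, which proves (\ref{two}).

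Let $c$ be a value of $\Phi$ which is a median for length on $Y$. If $Y$ is empty, let $c$ be any value of $\phi$ on $A$. Put $\psi=\phi-c$. By (\ref{two}), each of the sets $\{\Phi<c\}$ and $\{\Phi>c\}$ has length at most $600\eps\ell$. Where $\Phi=c$ we have $|\psi|\leq2R$. On all of $A$ we have $|\psi|\leq3\ell$. So, off the chords, $|\psi|\leq3R$ except on a set of length at most $1200\eps\ell$.

Call a point of the loop {\em bad} if it lies on a chord, is an $h$-point, is an $f$-point within $r_0$ of $V$, or satisfies $|\psi|>3R$. Summed over all loops with the weights $w_P$, the length of the bad points is at most $\rho+C\eps W$.

\medskip\noindent{\it Step 5: the increment of $\phi$ along $g$.}
The $g$-points of the loop which are not bad form finitely many arcs. Let $E$ be their interior. Let $E^*$ be the union of $E$ and of all open arcs $J$ of the loop such that
\be\label{arc}
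|J\cap E|\geq|J|/4\qquad\text{and}\qquad|\psi|\geq24|J|\ \text{ on }J.
\ee
An $f$-point $y$ of such an arc is either bad or exceptional: take $s_y=|J|$ and $G_y=J\cap E$, and recall that $P$ is simple. So, up to finitely many points, $E^*\setminus E$ consists of bad and exceptional points.

If $E^*$ is the whole loop, then $\int_{E^*}d\psi=0$. Otherwise let $I$ be a component of $E^*$ with $\Delta:=|\int_Id\psi|>0$. Then $|I|\geq\Delta$, and $|\psi(a)|\geq\Delta/2$ at one endpoint $a$ of $I$. The arc $J$ of length $\Delta/50$ centered at $a$ satisfies the second condition in (\ref{arc}). Since $a\notin E^*$, it violates the first. Half of $J$ lies in $I$, so $|I\setminus E|\geq\Delta/200$. In both cases
$$\Big|\int_Ed\psi\Big|\leq\Big|\int_{E^*}d\psi\Big|+|E^*\setminus E|\leq201\,|E^*\setminus E|.$$
Hence the integral of $d\phi$ over the original $g$-steps of the loop is, in absolute value, at most $202$ times the length of its bad and exceptional points. The weighted sum of these integrals is $\int\phi\,dz$. Steps 2 and 4 now give (\ref{goal2}).
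\end{proof}

We turn to the problem modulo $p$. The next lemma makes it accessible to dynamic programming, once a short set of edges is made free.

\begin{lemma}\label{embed}
Let $U$ be a metric space with at least $2$ and at most $N$ points, let $M$ be the length of its minimal spanning tree, and let $T\geq48$ be an integer. For some $m=O(\log(NT))$ one can sample in polynomial time
\begin{description}
\item{(a)} a set $F$ of edges of $U$;
\item{(b)} nested partitions $\cQ_0,\ldots,\cQ_m$ of $U$, from the singletons to $\{U\}$;
\item{(c)} for each cell $Q$ of each $\cQ_k$, a set $\Pi(Q)\subset U$ of at most $Tm+1$ {\em portals}, with $\Pi(\{u\})=\{u\}$ in $\cQ_0$,
\end{description}
with the following property. Let $\Gamma$ be the graph on the disjoint union of the sets $\Pi(Q)$, in which each portal of a cell is joined to each portal of its parent cell, with lengths $d_F$. Then, for all $u,v\in U$,
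\be\label{stretch}
\E|F|\leq C\,\frac{M\log T}{T},\qquad\E\,{\rm dist}_\Gamma(u,v)\leq C\log T\Big(d(u,v)+\frac M{NT}\Big).
\ee
\end{lemma}
\begin{proof}
Put $r_k=1000^kM/(NT)$, and let $m$ be the first index with $r_m\geq10M$.

\medskip\noindent{\it Step 1: stations.}
A {\em station} is a point of $U$ labelled with a level. We define, deterministically, sets $A_k$ of stations and maps $a_k:U\to A_k$. The set $A_0$ is $U$, with level $0$, and $a_0(u)=u$.

Let $1\leq k\leq m$. For $u\in U$ and $s\in\{r_k/50,\,r_k/m\}$, choose greedily a maximal subset of $A_{k-1}\cap B(u,r_k)$ with mutual distances greater than $s$. Call $u$ {\em crowded} if, for one of the two values of $s$, this subset has more than $Tr_k/s$ elements.

Let $H_k$ be a maximal set of crowded points with mutual distances greater than $4r_k$. These are the stations of level $k$. Each station of $A_{k-1}$ within $10r_k$ of $H_k$ is removed, and its {\em successor} is a nearest point of $H_k$. Let $A_k$ consist of $H_k$ and the stations not removed. Let $a_k(u)$ be $a_{k-1}(u)$, or its successor if it was removed. By induction $d(u,a_k(u))\leq11r_k$. We claim that
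\be\label{count}
\sum_kr_k\,\#H_k\leq8M/T.
\ee

Realize the spanning tree as a subset $\Sigma$ of the complete metric graph on $U$, and start with the length measure on $\Sigma$. At level $k$, for each $c\in H_k$, delete all the mass in $B(c,2r_k)$ and place an atom of mass $6r_k$ at $c$. Write $r(c)=r_k$. By induction, the deleted part of $\Sigma$ is covered by the balls $B(c,3r(c))$ around the atoms currently present. Also, every station of positive level which has not been removed still carries its atom.

Consider the measure just before level $k$. Let $v\in A_{k-1}$, and suppose that some point of $U$ is farther than $s$ from $v$. We show that $B(v,s/2)$ has mass at least $s/4$. This is clear if $v$ has positive level and $r(v)\geq s/12$. Otherwise, follow $\Sigma$ from $v$ until the distance from $v$ first equals $s/4$. Let $c$ be an atom whose ball meets this arc. If the level of $c$ is at most that of $v$, then $3r(c)<s/4$. If it is higher, then $v$ survived the creation of $c$. So $10r(c)<d(v,c)\leq s/4+3r(c)$, and again $3r(c)<s/4$. Thus $c\in B(v,s/2)$. The images under $d(v,\cdot)$ of these balls and of the undeleted part of the arc cover $[0,s/4]$. This gives the required mass.

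It follows that each of the disjoint balls $B(c,2r_k)$, $c\in H_k$, has mass at least $Tr_k/4$. So each new station lowers the total mass by at least $(T/4-6)r_k\geq Tr_k/8$. This proves (\ref{count}).

Join two points of $H_k$ if their distance is at most $25r_k$, and call the connected components {\em groups}.

\medskip\noindent{\it Step 2: partitions.}
Let $\cP_0$ consist of the singletons, and let $\cP_m=\{U\}$. For $0<k<m$ define $\cP_k$ as follows. Choose $\xi$ uniformly in $[5,6]$. The points within $\xi r_k$ of $H_k$ form the {\em zone}, and are divided according to the group of their nearest point of $H_k$.

For the other points we use the partition of [CKR]. Fix a maximal net of $U$ with mutual distances greater than $r_k/10$. Order it at random, and choose a radius uniformly in $[r_k/10,r_k/5]$. Assign each point to the first net point within this radius.

Let $\cQ_k$ be the common refinement of $\cP_k,\ldots,\cP_m$. We claim that, for $k\geq1$ and any set $S$ of diameter at most $\ell$,
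\be\label{split}
\Pr(S\text{ is split by }\cQ_k)\leq C\log T\cdot\ell/r_k.
\ee
Since the $r_k$ grow geometrically, it suffices to prove this for $\cP_k$, and we may assume $\ell\leq r_k/10$. If $S$ lies in the zone, it is not split. This always happens when $S$ contains a crowded point.

Otherwise pick $u\in S$. The boundary of the zone splits $S$ with probability at most $\ell/r_k$. The net points which can reach $S$ lie within $0.3r_k$ of $u$. Their images under $a_{k-1}$ lie in $B(u,r_k)$ and are more than $2r_k/50$ apart. As $u$ is not crowded, there are at most $50T$ of them. Number them by increasing distance from $S$. The $i$-th can be the first to reach $S$, without covering $S$, only if it precedes the $i-1$ nearer ones and the radius falls in a given interval of length $\ell$. This has probability at most $10\ell/(ir_k)$. Summing over $i$ proves (\ref{split}).

\medskip\noindent{\it Step 3: free edges and portals.}
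Put into $F$ a spanning tree of each group, made of edges of length at most $25r_k$. In addition, let $c$ be a station of level $i\geq1$ which is removed at level $k$. If $B(c,12r_i)$ is split by $\cQ_{k-1}$, put into $F$ the edge from $c$ to its successor. By (\ref{split}), this adds an expected length of at most $Cr_i\log T$. So (\ref{count}) gives the first bound in (\ref{stretch}).

For $Q\in\cQ_k$ let $\Pi(Q)$ be a maximal subset of $a_k(Q)$ with mutual $d_F$-distances greater than $2r_k/m$. We bound its size for $k\geq1$. If $Q$ lies in the zone, then $a_k(Q)$ lies in one group, and there is one portal. Otherwise, and also when $k=m$, the diameter of $Q$ is at most $0.4r_k$. The stations of level $k$ in $a_k(Q)$ then lie in one group, and give at most one portal. If some $a_k(u)$, $u\in Q$, has a lower level, then $u$ is not crowded. All the stations of lower level in $a_k(Q)$ lie in $A_{k-1}\cap B(u,r_k)$, which is covered by $Tm$ balls of radius $r_k/m$. This proves (c).

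\medskip\noindent{\it Step 4: distances.}
Let $u\neq v$ and $\ell=d(u,v)+r_0$. Let $\kappa$ be the first level at which $u$ and $v$ share a cell. By (\ref{split}), and trivially for $k=1$,
\be\label{kappa}
\Pr(\kappa\geq k)\leq C\log T\cdot\ell/r_k.
\ee
Climb from $u$ to level $\kappa$, through portals within $d_F$-distance $2r_k/m$ of $a_k(u)$. Then descend to $v$ in the same way from level $\kappa-1$. The triangle inequality gives
$${\rm dist}_\Gamma(u,v)\leq d(u,v)+2S(u)+2S(v)+Cr_\kappa/m,$$
where $S(u):=\sum_{k=1}^\kappa d_F(a_{k-1}(u),a_k(u))$. By (\ref{kappa}), $\E r_\kappa\leq Cm\ell\log T$.

It remains to bound $\E S(u)$. The terms with $r_k<\ell$ sum to at most $C\ell$. Let $k_1$ be the first level with $r_{k_1}\geq\ell$ at which the station of $u$ changes, if there is one. This level is not random. Its term is at most $10r_{k_1}$ and occurs only if $\kappa\geq k_1$, so its expectation is at most $C\ell\log T$.

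At any later change, at a level $k\leq\kappa$, the station $c=a_{k-1}(u)$ has some level $i\geq k_1$. Then $B(c,12r_i)$ contains both $u$ and $v$, which are separated by $\cQ_{k-1}$. So the edge from $c$ to its successor is in $F$, and the term vanishes. The same argument applies to $v$, and (\ref{stretch}) follows.
\end{proof}

\begin{lemma}\label{modp}
Fix an integer $p\geq2$. Given $\mu\in\Z^V$ with $\mu(V)\equiv0\bmod p$, one can find in randomized polynomial time an integer flow $f$ on $V$ with $\partial f\equiv\mu\bmod p$ and $\E\|f\|\leq C\log p\cdot\rho_p(\mu)$.
\end{lemma}
\begin{proof}
All congruences are modulo $p$. Put $\rho=\rho_p(\mu)$. Let $g$ be an optimal integer flow and $K$ its support, so that $|K|\leq\rho$.

We first divide $V$ into sets with short spanning trees. The indicator of $\mu(S)\not\equiv0$ is a proper function of $S$ in the sense of [GW]. So their algorithm finds, within a factor $2$, the shortest forest all of whose components have mass $\equiv0$. Call its output $F_0$. The components of $K$ have mass $\equiv0$, so $|F_0|\leq2\rho$.

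Contract each tree of $F_0$, isolated points included, to a vertex whose weight is $p$ times the length of the tree. Apply Lemma~\ref{pc} to the contracted graph. Let $U_1,U_2,\ldots$ be the components of the union of $F_0$ and the new forest, and let $\mu_i=\mu|_{U_i}$. Then $\mu(U_i)\equiv0$, and the minimal spanning trees of the $U_i$ have lengths $M_i$ with
\be\label{mst}
\sum M_i\leq2(2p+1)\rho.
\ee

Let $\rho^i$ denote $\rho_p(\mu_i)$ computed inside $U_i$. We claim that $\sum\rho^i\leq6\rho$. Let $Z$ be the set of trees which Lemma~\ref{pc} associates with $K$. On these trees there is a flow $g_Z$, with values at most $p$, whose boundary there is $\equiv\mu$. Its cost is at most $|K|\leq\rho$. The boundary of $g-g_Z$ is $\equiv0$ on the trees in $Z$, and $\equiv\mu$ on the others. In each component of $K\cup F_0$, the trees outside $Z$ belong to a single $U_i$. Divide $g-g_Z$ among the indices $i$ accordingly, and add back $g_Z$ tree by tree. We obtain flows with boundaries $\equiv\mu_i$ and total cost at most $3\rho$. Lemma~\ref{steiner} proves the claim.

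Now apply Lemma~\ref{embed}, with $T=48p^2$, to each $U_i$ which has more than one point. On $\Gamma$ we compute a cheapest integer flow whose boundary is $\equiv\mu_i$ at level $0$ and $\equiv0$ elsewhere. To do so, record for each cell $Q$ and each vector of residues on $\Pi(Q)$ the least cost of a flow below $Q$ which has this boundary on $\Pi(Q)$ and satisfies all the congruences further down. The children of $Q$, and their edges to $\Pi(Q)$, are incorporated one at a time. The tables have at most $p^{2(Tm+1)}$ entries, which is polynomial in $N$ for fixed $p$.

There is a flow attaining $\rho^i$ with fewer than $N$ edges and with integer values at most $p$. Route its edges along shortest paths of $\Gamma$. By (\ref{stretch}), the flow we computed has expected cost at most $C\log T\,(\rho^i+pM_i/T)$.

Map the computed flow to $U_i$, replace each edge by a $d_F$-shortest path, and reduce the values on $F$ modulo $p$. The cost for $d$ is then larger by at most $p|F|$, whose expectation satisfies the same bound. Summing over $i$, and using (\ref{mst}) and the claim, completes the proof.
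\end{proof}

\section{Proof of Theorems~\ref{th1}, \ref{th2} and \ref{th3}}

\begin{proof}[Proof of Theorem~\ref{th2}]
By scaling, and by subtracting an integer at one point, we may assume $t=1$ and $\lambda(V)=0$. Put $\rho=\rho_1(\lambda)$. We maintain a measure $\nu\equiv\lambda\bmod1$ of total mass zero, starting from $\nu=\lambda$. Note that $\rho_1(\nu)=\rho$.

Let $p=b^4$. Lemma~\ref{fine} gives $\mu\in(p^{-1}\Z)^V$ with $\|\nu-\mu\|\leq C(\rho+\|\nu\|/b)$. Lemma~\ref{modp}, applied to $p\mu$, gives an integer measure $z$ of total mass zero with
$$\E\|\mu-z\|\leq C\log p\cdot\rho_1(\mu)\leq C\log p\,\big(\rho+\|\nu-\mu\|\big).$$
Hence $\E\|\nu-z\|\leq C\log b\,(\rho+\|\nu\|/b)$. Fix $b$ to be an absolute constant so large that this reads
\be\label{half}
\E\|\nu-z\|\leq C'\rho+\tfrac12\|\nu\|,
\ee
with $C'$ absolute. Replace $\nu$ by $\nu-z$ if this lowers the norm, and repeat with fresh random choices. By (\ref{half}), after $j$ rounds $\E\|\nu\|\leq2C'\rho+2^{-j}\|\lambda\|$.

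If $\lambda$ is integer there is nothing to do. Otherwise $\rho\geq\delta/D$, where $\delta$ is the least distance in $V$ and $D$ is a common denominator of the masses. So after polynomially many rounds $\E\|\nu\|\leq(2C'+1)\rho$. The masses of $\nu$ remain multiples of $1/D$ bounded by $\|\lambda\|/\delta$, so each round takes polynomial time. Return an optimal flow for $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Multiply all masses by $n$, so that $\lambda(V)=n$ and the atoms have weight $1$. Let $z^*=\sum_1^n\delta_{z_i}$ be any competitor in $X$, and put $w=W_q(\lambda,z^*)$.

\medskip\noindent{\it Step 1: relays.}
Let $r(x)$ be the least radius with $\lambda(B(x,r))\geq3/4$. An optimal plan divides $\lambda$ into probability measures $\lambda_i$ such that the numbers $w_i^q=\int d(x,z_i)^qd\lambda_i$ sum to $w^q$. By Markov's inequality, $\lambda_i(B(z_i,4w_i))\geq3/4$. So $r(x)\leq d(x,z_i)+4w_i$, and $\|r\|_{L^q(\lambda)}\leq5w$.

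Go through $V$ in order of increasing $r$, and select $x$ if all the points already selected are farther than $2r(x)$ from it. Let $H$ be the selected set. Then $d(x,H)\leq2r(x)$ for all $x\in V$. For $h\in H$, the points of $B(h,r(h))$ are strictly nearer to $h$ than to the rest of $H$. Moving all mass to the nearest point of $H$ therefore gives a measure $\nu$ with
\be\label{nu}
\nu(\{h\})\geq3/4\ \text{ for all }h\in H,\qquad W_q(\lambda,\nu)\leq10w.
\ee

\medskip\noindent{\it Step 2: the network.}
Following the mechanism of Theorem~\ref{wol}, give $H$ the metric
$$d_q(u,v):=\min\Big\{\sum_id(h_{i-1},h_i)^q;\ u=h_0,h_1,\ldots,h_l=v\text{ in }H\Big\}.$$
Moving each $z_i$ to its nearest point of $H$ at most doubles its distance from every point of $H$. This gives an integer measure on $H$ at $W_q$-distance at most $22w$ from $\nu$. So $\rho_1(\nu)\leq(22w)^q$ for the metric $d_q$.

Apply Theorem~\ref{th2} to this metric. If the numbers $d^q$ are irrational, first replace them by rationals within a factor $2$. Expand each edge of the resulting flow into its chain, cancel cycles, and reduce modulo $1$. We obtain a flow $f$ on a forest in $H$, with $|f_e|\leq1/2$, such that $\nu-\partial f$ is integer and
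\be\label{S}
\E S\leq2C_1(22w)^q,\qquad S:=\sum|f_e||e|^q.
\ee
Here $|e|$ is again the length for $d$.

\medskip\noindent{\it Step 3: limiting the load of a relay.}
Unlike the atoms in Theorem~\ref{wol}, our relays have a limited mass, and $f$ may ask a point to send much more than it has. To correct this, root each tree of the forest. Call a child $c$ {\em needy} if it receives an amount $a_c\in(0,1/2]$ from its parent. Divide the needy children of each parent into {\em teams}, each of total need in $(1/4,3/4]$, and a remainder of total need at most $1/4$.

Consider a team of total need $A$, and let its {\em leader} be a member nearest to the parent. Cancel the shipments from the parent to the team. Instead, let the leader send $a_{c}$ to every other member $c$, and $1-A$ to the parent. This lowers the final mass of the leader by $1$, raises that of the parent by $1$, and changes no other. The distance travelled to another member is at most doubled. Since $1-A\leq3A$, the shipment to the parent costs at most three times the former cost of the team. After doing this for all teams, the final measure $z$ is still integer, and the cost is at most $(2^q+3)S\leq5^qS$.

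Every point now sends at most $1/4$ to its children. A point which is not a leader sends at most $3/4$ in all, and a leader sends at most $5/4$. By (\ref{nu}), $z>-1$ everywhere, so $z\geq0$. Thus $z$ is a sum of exactly $n$ unit atoms.

We carry out the shipments in two rounds. The first round contains all shipments from parents to children, and each shipment from a child to its parent up to the amount $1/2$. No point sends more than $3/4$, so this round is a transport plan starting from $\nu$.

The second round contains the remaining shipments, all of which start at leaders. A leader receives mass only from its children. If it received all of this in the first round, then it has enough for the second, because $z\geq0$. Otherwise some child has already sent it $1/2$. Together with its own mass this makes at least $5/4$, which covers all its shipments. So the second round is a transport plan too.

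Each round costs at most $5^qS$, so $W_q(\nu,z)\leq10S^{1/q}$. By (\ref{nu}), (\ref{S}) and Jensen's inequality,
$$\E\,W_q(\lambda,z)\leq(10+440C_1)\,w.$$
The algorithm does not depend on $z^*$, so we may take the infimum over $z^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{th1} to the uniform measure $\lambda$ on the given points, with $n=k$. Every admissible clustering gives a competitor in (\ref{alloc}). With probability at least $1/2$ we have $W_q(\lambda,z)\leq2C_0D_q^{(k)}(\lambda)$. The transportation problem between $ks$ unit masses and $k$ atoms of weight $s$ has an integer optimal plan, which defines the clusters. Replacing each center by the nearest member of its cluster at most doubles each distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
The first inequality is trivial. Put $\alpha=1/q$. Since $1-2^{-x}\geq x/2$ on $[0,1]$, we have for every $a\geq0$
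$$\sum_{j\in\Z}2^{j(\alpha-1)}\min(a,2^j)\leq\Big(\frac1{1-2^{-\alpha}}+\frac1{1-2^{\alpha-1}}\Big)a^\alpha\leq\frac{2q^2}{q-1}\,a^\alpha.$$
Apply Lemma~\ref{steiner} with $t=2^j$ to any flow in $X$ with boundary $\lambda$, and sum over $j$. This gives the third inequality.

For the second, let $z_j$ attain $\rho_{2^j}(\lambda)$. Then $z_j\to\lambda$ as $j\to-\infty$, by Lemma~\ref{steiner}, and $z_j=0$ for large $j$. The measure $z_j-z_{j+1}$ has an optimal flow $g_j$ on $V$ with values in $2^j\Z$. Hence
$$\sum_e|e||g_{j,e}|^\alpha\leq2^{j(\alpha-1)}\|g_j\|\leq2^{j(\alpha-1)}\big(\rho_{2^j}(\lambda)+\rho_{2^{j+1}}(\lambda)\big).$$
The series $\sum g_j$ converges to a flow on $V$ with boundary $\lambda$. By the subadditivity of $a\mapsto a^\alpha$, its network cost is at most $(1+2^{1-\alpha})\sum_j2^{j(\alpha-1)}\rho_{2^j}(\lambda)$.
\end{proof}

\begin{center}{\bf References}\end{center}
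\begin{description}
\item{[A]} S. Arora, {\it Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems}, J. ACM {\bf 45} (1998)
\item{[AACD]} F. Albiac, J.L. Ansorena, M. C\'uth and M. Doucha, {\it Lipschitz free $p$-spaces for $0<p<1$}, Israel J. Math. {\bf 240} (2020)
\item{[ABM]} M. Adamczyk, J. Byrka, J. Marcinkowski, S.M. Meesum and M. W\l odarczyk, {\it Constant-factor FPT approximation for capacitated $k$-median}, ESA 2019
\item{[BFG]} S. Bandyapadhyay, F.V. Fomin, P.A. Golovach, N. Purohit and K. Simonov, {\it Lossy kernelization of same-size clustering}, Theory Comput. Syst. {\bf 67} (2023)
\item{[BGK]} Y. Bartal, L.-A. Gottlieb and R. Krauthgamer, {\it The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme}, SIAM J. Comput. {\bf 45} (2016)
\item{[BHM]} M. Bateni, M. Hajiaghayi and D. Marx, {\it Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth}, J. ACM {\bf 58} (2011), arXiv:0911.5143
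\item{[BRU]} J. Byrka, B. Rybicki and S. Uniyal, {\it An approximation algorithm for uniform capacitated $k$-median problem with $1+\epsilon$ capacity violation}, IPCO 2016
\item{[CKR]} G. C\u alinescu, H. Karloff and Y. Rabani, {\it Approximation algorithms for the 0-extension problem}, SIAM J. Comput. {\bf 34} (2005)
\item{[CL]} V. Cohen-Addad and J. Li, {\it On the fixed-parameter tractability of capacitated clustering}, ICALP 2019
\item{[CR]} M. C\'uth and T. Raunig, {\it Canonical embedding of Lipschitz-free $p$-spaces}, Banach J. Math. Anal. {\bf 18} (2024)
\item{[EJ]} J. Edmonds and E.L. Johnson, {\it Matching, Euler tours and the Chinese postman}, Math. Programming {\bf 5} (1973)
\item{[FRT]} J. Fakcharoenphol, S. Rao and K. Talwar, {\it A tight bound on approximating arbitrary metrics by tree metrics}, J. Comput. System Sci. {\bf 69} (2004)
\item{[GW]} M.X. Goemans and D.P. Williamson, {\it A general approximation technique for constrained forest problems}, SIAM J. Comput. {\bf 24} (1995)
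\item{[HS]} F. Hernandez and D. Spector, {\it Fractional integration and optimal estimates for elliptic systems}, Calc. Var. Partial Differential Equations {\bf 63} (2024)
\item{[KS]} S. Khuller and Y.J. Sussmann, {\it The capacitated $K$-center problem}, SIAM J. Discrete Math. {\bf 13} (2000)
\item{[L]} S. Li, {\it On uniform capacitated $k$-median beyond the natural LP relaxation}, ACM Trans. Algorithms {\bf 13} (2017)
\item{[MP]} R.R. Mettu and C.G. Plaxton, {\it The online median problem}, SIAM J. Comput. {\bf 32} (2003)
\item{[MSS]} Q. M\'erigot, F. Santambrogio and C. Sarrazin, {\it Non-asymptotic convergence bounds for Wasserstein approximation using point clouds}, NeurIPS 2021
\item{[P]} E. Petrank, {\it The hardness of approximation: gap location}, Comput. Complexity {\bf 4} (1994)
\item{[W]} G. Wolansky, {\it Limit theorems for optimal mass transportation and applications to networks}, arXiv:0908.0266
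\item{[X]} Q. Xia, {\it Optimal paths related to transport problems}, Commun. Contemp. Math. {\bf 5} (2003)
\end{description}
\end{document}
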